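# Optimal aggregation in one pass

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study model selection aggregation from $n$ observations when the $M$ functions of the dictionary arrive one at a time and only $s$ of them can be stored. For any choice of $s-1$ confidence levels, we give a deterministic procedure whose excess risk is at most of order $\sqrt{x\,x^+}/n$ with probability $1-e^{-x}$, for every $x\in[\log M,n]$. Here $x^+$ is the smallest chosen level that is at least $x$, or $n$ if there is none. Conversely, when $M\ge n$, every procedure that stores $s$ functions is dominated by one of these, at all levels at once and up to an absolute constant. Hence two stored functions are necessary and sufficient for the optimal rate at a prescribed confidence level. A procedure that must serve all levels loses a factor of exact order $(n/\log M)^{1/(2s)}$. It needs to store of the order of $\log(n/\log M)$ functions to be optimal, although two suffice if the dictionary can be read twice.

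## 1. Introduction

### 1.1. Motivations

A dictionary of predictors is often produced one element at a time, as with the checkpoints of a training run (Huang et al., 2017) or the models of a grid search. Each element can be evaluated on a validation sample, but there is no room to keep them all. The usual remedy is to keep the best one so far. This is a selector, and the excess risk of any selector is of order $\sqrt{(\log M)/n}$ in the worst case (Juditsky et al., 2008), whereas the optimal rate of aggregation is $(\log M)/n$ (Tsybakov, 2003). We ask how many predictors must be kept to recover the optimal rate.

Several procedures reach this rate with high probability: the star algorithm (Audibert, 2007), empirical risk minimization after a preselection (Lecué and Mendelson, 2009), hyper-sparse aggregates (Gaïffas and Lecué, 2011), $Q$-aggregation (Dai et al., 2012; Lecué and Rigollet, 2014) and the midpoint estimator (Kanade et al., 2024). Some of them return a combination of only two functions. However, all of them go back to the dictionary after seeing the whole of it, typically to find a partner for the empirical risk minimizer. If the minimizer arrives last, this partner may already have been discarded.

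For bounds in expectation, one can use the midpoint of two draws from exponential weights (Saad and Blanchard, 2023), and these draws can be made in one pass. But exponential weights are suboptimal in deviation (Audibert, 2007).

Our memory constraint is the one used for streaming bandits by Assadi and Wang (2020) and Jin et al. (2021). Their algorithms return a single candidate, so they are limited to the slow rate. In Srinivas et al. (2022) and Saad and Blanchard (2021), the data are streamed and any expert can be called again later. Ohn et al. (2026) save computation by stopping the list of candidates early. We know of no earlier one-pass procedure with bounded memory that is optimal in deviation, and of no lower bound for $s\ge2$ other than the offline one.

We determine what can be achieved for every memory size $s$. Theorem 1 gives a family of procedures, and Theorem 2 shows that on long streams no procedure improves on this family by more than an absolute constant. The answer depends on whether the confidence level is known in advance. A separation between these two settings is known for mean estimation under heavy tails (Devroye et al., 2016). Here all variables are bounded, and the separation is caused by memory alone.

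### 1.2. The model

Let $(X,Y)$ be a random pair in $\Omega\times[-1,1]$, and let $D_n=(X_i,Y_i)_{i=1}^n$ be independent copies of it. The dictionary is a deterministic sequence $f_1,\dots,f_M:\Omega\to[-1,1]$, with $M\ge2$. An *instance* consists of a law for $(X,Y)$ and a dictionary. We write
$$R(f)=\mathbb E\,(Y-f(X))^2,\qquad R_n(f)=\frac1n\sum_{i=1}^n(Y_i-f(X_i))^2,\qquad \mathcal E(f)=R(f)-\min_{j\le M}R(f_j).$$
We denote by $\|f\|$ the $L^2$ norm of $f(X)$, and we use the empirical pseudo-metric
$$d(f,g)=\frac14\Big(\frac1n\sum_{i=1}^n(f(X_i)-g(X_i))^2\Big)^{1/2}.$$
On the dictionary, $d\le 1/2$.

**Definition 1.** A *procedure with memory $s$* constructs sets of indices $S_0=\emptyset,S_1,\dots,S_M$ such that
$$S_t\subset S_{t-1}\cup\{t\},\qquad |S_t|\le s,$$
and returns a linear combination $\hat f$ of $(f_j)_{j\in S_M}$. The set $S_t$ may depend on $n$, $M$, $D_n$, $f_1,\dots,f_t$ and an independent random seed. The coefficients of $\hat f$ may depend on the sample, the seed and the whole dictionary.

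The function being read is not counted in $s$. A procedure may remember any information about a discarded function, but cannot use that function in its prediction. Our lower bound holds in this generality. Our algorithm needs only the sample, the stored functions and $s$ real numbers.

## 2. One-pass aggregation

### 2.1. The problem

Without a memory constraint, the optimal oracle inequality is
$$\mathbb P\big[\mathcal E(\hat f)>Cx/n\big]\le e^{-x},\qquad \log M\le x\le n. \tag{1}$$
Up to constants, this is the usual residue $(\log M+\log(1/\delta))/n$ at confidence $1-\delta$. We call $x$ the *level*. The star algorithm satisfies (1) at all levels at once (Audibert, 2007). It stores only two functions, but it reads the dictionary twice.

**Question 1.** How much memory is needed to obtain (1) in one pass, at a given level or at all levels? More generally, which deviation bounds can be obtained with memory $s$?

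It turns out that each stored function after the first one buys one level.

### 2.2. The cone aggregate

For each chosen level, we maintain a cone $f\mapsto h+\phi\,d(f,a)$ that lies below the empirical risks of all the functions seen so far. Its *anchor* $a$ is stored, and $h$ is its *height*. When a new function falls below the cone, we move the anchor to it and lower the cone. As in the variational principle of Ekeland (1974), the triangle inequality shows that the new cone lies below the old one. The discarded functions therefore never have to be examined again.

To certify that the cones are not too low, we need a stored pair whose midpoint has a small risk. A single extra function, the *reserve*, provides this for all the cones together.

**Definition 2 (Cone aggregate).** Let $\Lambda\subset(0,n]$ be a finite set of levels, possibly empty, and put $\phi_\lambda=64\sqrt{\lambda/n}$. The state consists of a pair $(a_\lambda,h_\lambda)$ for each $\lambda\in\Lambda$, and of a reserve $b$ with a score $\kappa$. To *offer $g$ with score $\kappa'$* means to replace $(b,\kappa)$ by $(g,\kappa')$ if $\kappa'<\kappa$.

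**(0. Initialization)** Set $b=a_\lambda=f_1$ and $\kappa=h_\lambda=R_n(f_1)$ for all $\lambda\in\Lambda$. Then perform Steps 1 and 2 for $t=2,\dots,M$, keeping only the anchors and the reserve after each round.

**(1. Arrival)** Offer $f_t$ with score $R_n(f_t)$.

**(2. Moves)** For each $\lambda\in\Lambda$, write $(a,h,\phi)=(a_\lambda,h_\lambda,\phi_\lambda)$ and $\ell=d(f_t,a)$. If $R_n(f_t)\ge h+\phi\ell$, do nothing. Otherwise, make a *move of length $\ell$*:

- put $h'=\min\big(h-\phi\ell,\;R_n(f_t)\big)$;
- if $R_n(a)\le h'+7\phi\ell$, offer $a$ with score $h'-\phi\ell/2+25\phi^2$;
- replace $(a_\lambda,h_\lambda)$ by $(f_t,h')$.

**(3. Aggregation)** After any round $t$, return $\tilde f_t=(g+g')/2$, where $(g,g')$ minimizes
$$Q(g,g')=\frac{R_n(g)+R_n(g')}2-d(g,g')^2$$
over the pairs of stored functions, with $g=g'$ allowed.

This procedure has memory $s=|\Lambda|+1$. Steps 1 and 2 cost one evaluation of $f_t$ on the sample and $O(sn)$ operations. The criterion in Step 3 is a $Q$-aggregation criterion (Dai et al., 2012) restricted to midpoints. The use of the parallelogram identity to pay for the fluctuations of the empirical risk is the argument of Lecué and Mendelson (2009) and Gaïffas and Lecué (2011). Steps 1 and 2 are new.

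For $0<x\le n$, put
$$x^+=\min\{\lambda\in\Lambda\cup\{n\}:\lambda\ge x\}.$$

**Theorem 1.** *There is an absolute constant $c_1$ such that the following holds for every $\Lambda$, every instance and every $x\in[\log M,n]$. With probability at least $1-e^{-x}$, we have for all $t\le M$*
$$R(\tilde f_t)\le\min_{j\le t}R(f_j)+c_1\frac{\sqrt{x\,x^+}}{n}.$$

Taking a single level gives the first part of the answer to Question 1.

**Corollary 1.** *Let $\delta\in(0,1)$ satisfy $\log(M/\delta)\le n$. The cone aggregate with $\Lambda=\{\log(M/\delta)\}$ has memory $2$, and with probability at least $1-\delta$,*
$$\mathcal E(\tilde f_M)\le c_1\frac{\log(M/\delta)}n .$$

*Remark 1.* Keeping the $s$ functions with the smallest empirical risks, with ties broken by order of arrival, is suboptimal for every fixed $s$. If each function is presented $s$ times in a row, this rule ends with $s$ copies of the same function.

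*Remark 2.* The proof gives $c_1=205\,000$. We have made no attempt to optimize the constants.

### 2.3. Optimality of the cone aggregates

The next theorem says that the bounds of Theorem 1 are the only possible ones. Put
$$x_{\min}=\max(\log M,\;n/M).$$
This equals $\log M$ as soon as $M\log M\ge n$.

**Theorem 2.** *Let $\Omega=[0,1]$, $M\ge4$, $\log M\le n$ and $s\ge1$, and put $c_2=144^{-2}$. For every procedure $\hat f$ with memory $s$, there is a set $\Lambda$ of at most $s-1$ levels with the following property. For every integer $x\in[x_{\min},n]$, there is an instance on which*
$$\mathbb P\Big[\mathcal E(\hat f)\ge c_2\frac{\sqrt{x\,x^+}}{n}\Big]>e^{-x}.$$

For $s=1$ we have $x^+=n$, and we recover the slow rate $\sqrt{x/n}$. So the memory in Corollary 1 cannot be reduced.

Now let $K_s(n,M)$ be the infimum of the numbers $C$ such that a single procedure with memory $s$ satisfies (1) for all instances and all $x\in[\log M,n]$.

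**Corollary 2.** *Under the assumptions of Theorem 2,*
$$c_2\,\min\Big(M,\frac n{\log M}\Big)^{1/(2s)}\le K_s(n,M)\le c_1\Big(\frac n{\log M}\Big)^{1/(2s)}.$$

When $M\log M\ge n$, the two sides match for every $s$. In particular, a memory of order $\log(n/\log M)$ is necessary and sufficient to have (1) at all levels. If $M=n^\alpha$ for any fixed $\alpha>0$, the required memory is of order $\log n$. We do not determine the exact order of $K_s(n,M)$ when $M\log M$ is much smaller than $n$.

## 3. A hard dictionary: nested spirals

Theorem 2 and the lower bound in Corollary 2 both follow from the next statement.

**Proposition 1.** *Under the assumptions of Theorem 2, let $n=x_0\ge x_1\ge\dots\ge x_s\ge x_{\min}$. For every procedure $\hat f$ with memory $s$, there are $k\in\{0,\dots,s-1\}$ and an instance such that*
$$\mathbb P\Big[\mathcal E(\hat f)\ge c_2\frac{\sqrt{x_kx_{k+1}}}{n}\Big]>e^{-x_{k+1}}.$$

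In this section we describe the dictionary used in the proof. It does not depend on the procedure, except for the time at which it is cut.

### 3.1. One spiral

Let $(e_1,e_2,e_3)$ be the canonical basis of $\mathbb R^3$, and let $|\cdot|$ be the Euclidean norm. For an integer $N\ge2$ and $i=0,\dots,N$, put
$$z_i=\Big(\cos\frac\pi N\Big)^{i}\Big(\cos\frac{i\pi}N,\;\sin\frac{i\pi}N\Big)\in\mathbb R^2,\qquad q_i=\frac{(z_i,1)}{1+|z_i|^2}\in\mathbb R^3,\qquad L_i=|e_3-q_i|^2 .$$
Set also $q_{-1}=0$.

**Lemma 1.** *For $0\le i\le N$, the vector $q_i$ is the orthogonal projection of $e_3$ on $\operatorname{span}(q_{i-1},q_i)$. Moreover,*
$$\tfrac12=L_0\ge L_1\ge\dots\ge L_N\ge L_0-\tfrac5N,\qquad \langle q_0-q_N,e_1\rangle\ge\tfrac12 .$$

So, as approximations of $e_3$, two consecutive points together are no better than the later one alone. Yet the two ends of the spiral are far apart and have almost the same error.

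### 3.2. Nesting the spirals

Put $\sigma_k=\sqrt{x_k/n}$, so that $\sigma_0=1$. In this section we assume that $\sigma_k\ge8\sigma_{k+1}$ for all $k<s$. Let $N_k=\lfloor\sigma_k/(2\sigma_{k+1})\rfloor-1$. Then $N_k\ge3$ and
$$N_k+1\le\frac{\sigma_k}{2\sigma_{k+1}},\qquad N_k\ge\frac{\sigma_k}{4\sigma_{k+1}}. \tag{2}$$

Consider the tree of words in which a word $v$ of length $|v|=k<s$ has the children $v0,\dots,vN_k$. We call *nodes* the words of length less than $s$, and *leaves* the words of length $s$. Leaves are ordered lexicographically.

By (2), a node of depth $k$ has at most $2^{-j}\sigma_k/\sigma_{k+j}$ descendants of depth $k+j$. Since $\sigma_s\ge M^{-1/2}$, there are at most $\sqrt M/2$ leaves, and there are fewer nodes than leaves. Summing over nodes $u$, we also get
$$\sum_u\sigma_{|u|}\le2,\qquad \sum_{u\text{ strictly below }v}\sigma_{|u|}^2\le\sigma_k\sigma_{k+1}\quad\text{if }|v|=k. \tag{3}$$

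We work in the orthogonal sum of copies of $\mathbb R^3$, with one block for each node. The block of a node of depth $k$ carries the spiral with $N=N_k$. The target $\theta^*$ has the component $\sigma_{|u|}e_3$ in block $u$. To a leaf $w$ we associate the vector $\theta_w$ whose component in block $u$ is
$$\begin{cases}0&\text{if } w \text{ precedes all the leaves below }u,\\ \sigma_{|u|}\,q_i&\text{if } w \text{ begins with }ui,\\ \sigma_{|u|}\,e_3&\text{if } w \text{ follows all the leaves below }u.\end{cases}$$

### 3.3. Exposed nodes

Suppose that the leaves are presented in order. For a word $v$, let $S(v)$ be the set of leaves in memory just after the last leaf beginning with $v$ has been processed. We say that a node $v=v_1\cdots v_k$ is *exposed* if:

- **(a)** every leaf of $S(v)$ that is not below $v$ begins with $v_1\cdots v_{j-1}(v_j-1)$ for some $j\le k$;
- **(b)** all the leaves of $S(v)$ that are below $v$ begin with the same child of $v$.

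**Lemma 2.** *In every run of a procedure with memory $s$, some node is exposed.*

At an exposed node, no combination of the stored vectors is much better than the two ends of the spiral of this node.

**Lemma 3.** *Let $v$ be an exposed node of depth $k$. Let $w$ and $w'$ be leaves beginning with $v0$ and $vN_k$ respectively, and let $e_v$ be the vector $e_1$ of block $v$. Then $\langle\theta_w-\theta_{w'},e_v\rangle\ge\sigma_k/2$, and every $\theta$ in the span of the vectors indexed by $S(v)$ satisfies*
$$2|\theta^*-\theta|^2\ge|\theta^*-\theta_w|^2+|\theta^*-\theta_{w'}|^2-22\,\sigma_k\sigma_{k+1}.$$

Lemmas 1 to 3 are proved in Appendix B.

## 4. Proofs of the main results

### 4.1. Proof of Theorem 1

We begin with a deterministic property of the algorithm. Fix $t$, let $Q^*$ be the minimum in Step 3 after round $t$, and put $\Gamma(f)=R_n(f)-Q^*$.

**Proposition 2.** *For all $i,j\le t$, we have $\Gamma(f_j)\ge0$ and*
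$$\phi_\lambda\,d(f_i,f_j)\le\Gamma(f_i)+\Gamma(f_j)+50\phi_\lambda^2\qquad\text{for all }\lambda\in\Lambda.$$

*Proof.* We drop the index $\lambda$. A move of length $\ell$ from $(a,h)$ to $(a',h')$ satisfies
$$h'\le h-\phi\ell,\qquad h'\le R_n(a')\le h'+2\phi\ell. \tag{4}$$
Indeed, either $h'=R_n(a')$, or $h'=h-\phi\ell$ and $R_n(a')<h+\phi\ell=h'+2\phi\ell$. We now prove that three inequalities hold at the end of every round.

*The cone lies below the past.* We claim that
$$R_n(f_j)\ge h+\phi\,d(f_j,a)\qquad\text{for all }j\le t. \tag{5}$$
This is true for $t=1$. In a round without a move, it is true for the new function by the test in Step 2. After a move, it is true for the new function because $R_n(a')\ge h'$. For an older function,
$$R_n(f_j)\ge h+\phi\,d(f_j,a)\ge h-\phi\ell+\phi\,d(f_j,a')\ge h'+\phi\,d(f_j,a').$$

*The score follows the height.* Put $\beta=R_n(a)-h$, which is nonnegative. We claim that
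$$\kappa\le h-\beta/4+25\phi^2. \tag{6}$$
This is true for $t=1$. Since $\kappa$ never increases, it is enough to consider a move of this cone. Put $\beta'=R_n(a')-h'$, so that $0\le\beta'\le2\phi\ell$ by (4). There are three cases.

- If $h'=R_n(a')$, then $\beta'=0$, and $\kappa\le h'$ because of Step 1.
- If $a$ is offered, then $\kappa\le h'-\phi\ell/2+25\phi^2\le h'-\beta'/4+25\phi^2$.
- Otherwise, $h'=h-\phi\ell$ and $R_n(a)>h'+7\phi\ell$, so that $\beta>6\phi\ell$. Then $h'-\beta'/4\ge h-3\phi\ell/2\ge h-\beta/4$, and (6) is inherited from the previous round.

*The score is attained by a stored pair.* We claim that
$$Q^*\le\kappa. \tag{7}$$
If the current reserve was accepted in Step 0 or Step 1, then $Q(b,b)=R_n(b)=\kappa$.

Otherwise, it was accepted during a move of some cone. Let $\phi$ be the slope of this cone, $\ell$ the length of the move, and $(a',h')$ the state just after it. Then
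$$d(b,a')=\ell,\qquad R_n(b)\le h'+7\phi\ell,\qquad \kappa=h'-\phi\ell/2+25\phi^2 .$$
Let $(a,h)$ be the current state of the same cone. By (6), $h\ge\kappa-25\phi^2=h'-\phi\ell/2$. By the first inequality in (4), the later moves of this cone thus have total length at most $\ell/2$. This gives $d(a,b)\ge\ell/2$.

It also shows that the most recent move of the cone has length at most $\ell$. So (4) yields $R_n(a)\le h+2\phi\ell\le h'+2\phi\ell$. Therefore
$$Q(a,b)\le h'+\frac92\phi\ell-\frac{\ell^2}4=\kappa-\Big(\frac\ell2-5\phi\Big)^2\le\kappa,$$
which proves (7).

Steps 0 and 1 ensure that $\kappa\le R_n(f_j)$ for all $j\le t$, so (7) gives $\Gamma(f_j)\ge0$. Finally, (5), (6) and (7) give
$$\phi\,d(f_j,a)\le R_n(f_j)-h\le\Gamma(f_j)+25\phi^2,$$
and we conclude by the triangle inequality. ∎

*Proof of Theorem 1.* Put $\varepsilon=2\sqrt{x/n}$. We work on the event of Lemma 4 (see Appendix A), which has probability at least $1-e^{-x}$. Fix $j\le t\le M$, let $(g,g')$ be the pair chosen after round $t$, and put
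$$G=\Gamma(f_j)+d(g,g')^2\ge0,\qquad D=\frac{d(g,f_j)+d(g',f_j)}2 .$$
The parallelogram identity and Lemma 4 give
$$\begin{aligned}R(\tilde f_t)-R(f_j)&=\frac{R(g)+R(g')}2-R(f_j)-\frac{\|g-g'\|^2}4\\&\le\frac{R_n(g)+R_n(g')}2-R_n(f_j)-2d(g,g')^2+32\varepsilon D+24\varepsilon^2\\&=-G+32\varepsilon D+24\varepsilon^2 .\end{aligned}$$

If $x^+=n$, we use $G\ge0$ and $D\le1/2$. The last line is then at most $32\sqrt{x/n}+96x/n\le128\sqrt{xx^+}/n$.

Otherwise $x^+\in\Lambda$, and the slope $\phi=\phi_{x^+}$ satisfies $\phi\ge32\varepsilon$. We apply Proposition 2 to $(g,f_j)$ and to $(g',f_j)$. Since $\Gamma(g)+\Gamma(g')=2d(g,g')^2$, averaging the two inequalities gives $\phi D\le G+50\phi^2$. Hence $32\varepsilon D\le G+1600\,\varepsilon\phi$, and
$$R(\tilde f_t)-R(f_j)\le1600\,\varepsilon\phi+24\varepsilon^2\le205\,000\,\frac{\sqrt{xx^+}}n .\qquad∎$$

### 4.2. Proof of Proposition 1

Let $X$ be uniform on $[0,1]$. For $m:[0,1]\to[-1/2,1/2]$, let $\mathbb P_m$ be the joint law of the sample and the seed when $Y\in\{-1,1\}$ and $\mathbb E[Y\mid X]=m(X)$. Under this law, $R(f)-R(g)=\|f-m\|^2-\|g-m\|^2$. Recall that $\sigma_k=\sqrt{x_k/n}$. All the dictionaries below are completed to length $M$ by appending zero functions.

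*First case: $\sigma_k<8\sigma_{k+1}$ for some $k$.* Take for $f_1,f_2$ the constant functions $m_\pm=\pm\sigma_{k+1}/6$. We always have
$$\|\hat f-m_+\|^2+\|\hat f-m_-\|^2\ge\sigma_{k+1}^2/18 .$$
So, for one of the two signs, the event $\{\|\hat f-m_\pm\|^2\ge\sigma_{k+1}^2/36\}$ has probability at least $1/2\ge M^{-1/2}$ when the regression function is zero. By Lemma 5 (see Appendix A), its probability under $\mathbb P_{m_\pm}$ exceeds $e^{-x_{k+1}}$. On this event, $\mathcal E(\hat f)\ge\sigma_{k+1}^2/36\ge c_2\sigma_k\sigma_{k+1}$, as required.

*Second case: $\sigma_k\ge8\sigma_{k+1}$ for all $k$.* We use the construction of Section 3. Assign a different Rademacher function $r_i:[0,1]\to\{-1,1\}$ to each coordinate $i$, and put
$$F_\theta=\frac1{144}\sum_i\theta_i\,r_i,\qquad\text{so that}\qquad\|F_\theta-F_{\theta'}\|^2=c_2|\theta-\theta'|^2 .$$
For a node $v$ of depth $k$, put $\theta_v^\pm=\theta^*\pm24\sigma_{k+1}e_v$. By (3), and since $|q_i|\le1$ and $\sigma_{k+1}\le1/8$, the vectors $\theta_w$, $\theta^*$ and $\theta_v^\pm$ all have $\ell_1$ norm at most $5$. The corresponding functions are therefore bounded by $1/2$.

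Let $\mathcal F_v$ be the dictionary that lists the functions $F_{\theta_w}$ in order up to the last leaf below $v$, followed by zeros. Let $A_v$ be the event that $v$ is exposed when the procedure runs on $\mathcal F_v$. Up to that leaf, the run on $\mathcal F_v$ coincides with the run on the list of all the leaves. So, by Lemma 2, the events $A_v$ cover all the values of the sample and the seed.

On $\mathcal F_v$, the output is $F_{\hat\theta}$ for some $\hat\theta$ in the span of the vectors indexed by $S(v)$. Take $w,w'$ as in Lemma 3. Both $F_{\theta_w}$ and $F_{\theta_{w'}}$ belong to $\mathcal F_v$. Put
$$\Delta_v^+=|\theta_v^+-\hat\theta|^2-|\theta_v^+-\theta_w|^2,\qquad\Delta_v^-=|\theta_v^--\hat\theta|^2-|\theta_v^--\theta_{w'}|^2 .$$
Expanding the squares and using Lemma 3, we have on $A_v$
$$\begin{aligned}\Delta_v^++\Delta_v^-&=2|\theta^*-\hat\theta|^2-|\theta^*-\theta_w|^2-|\theta^*-\theta_{w'}|^2+48\sigma_{k+1}\langle\theta_w-\theta_{w'},e_v\rangle\\&\ge(-22+24)\,\sigma_k\sigma_{k+1}.\end{aligned}\tag{8}$$

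Hence the events $\{\Delta_v^\pm\ge\sigma_{|v|}\sigma_{|v|+1}\}$, indexed by a node and a sign, also cover the whole space. There are at most $\sqrt M$ of them. So one of them has probability at least $M^{-1/2}$ when the regression function is $F_{\theta^*}$. Fix this node $v$ and this sign, and put $k=|v|$ and $m=F_{\theta_v^\pm}$.

We have $\|m-F_{\theta^*}\|_\infty=\sigma_{k+1}/6$. By Lemma 5, the same event has $\mathbb P_m$-probability larger than $e^{-x_{k+1}}$. On this event, the excess risk for the regression function $m$ and the dictionary $\mathcal F_v$ is at least
$$c_2\Delta_v^\pm\ge c_2\sigma_k\sigma_{k+1}=c_2\frac{\sqrt{x_kx_{k+1}}}n .\qquad∎$$

### 4.3. Proofs of Theorem 2 and Corollary 2

*Proof of Theorem 2.* For $x_{\min}\le x\le x'\le n$, say that the procedure *fails at* $(x,x')$ if, on some instance,
$$\mathbb P\big[\mathcal E(\hat f)\ge c_2\sqrt{xx'}/n\big]>e^{-x}.$$
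Put $x_0=n$. Given $x_k$, let $x_{k+1}$ be the largest integer $x\in[x_{\min},x_k]$ such that the procedure does not fail at $(x,x_k)$. If there is no such integer, we stop. By Proposition 1, we cannot construct $x_s$, so the sequence ends with some $x_p$, where $p\le s-1$. Take $\Lambda=\{x_1,\dots,x_p\}$.

Let $x\in[x_{\min},n]$ be an integer, and let $k$ be the largest index such that $x_k\ge x$. Then $x^+=x_k$, and either $k=p$ or $x>x_{k+1}$. In both cases the procedure fails at $(x,x^+)$. ∎

*Proof of Corollary 2.* For the upper bound, put $\rho=(n/\log M)^{1/s}$ and $\Lambda=\{n\rho^{-k}:1\le k\le s-1\}$. Then $x^+\le\rho x$ for all $x\in[\log M,n]$, and Theorem 1 gives (1) with $C=c_1\sqrt\rho$.

For the lower bound, put $\rho=(n/x_{\min})^{1/s}$ and apply Proposition 1 with $x_k=n\rho^{-k}$. Since $\sqrt{x_kx_{k+1}}=\sqrt\rho\,x_{k+1}$, inequality (1) is violated at some level whenever $C<c_2\sqrt\rho$. It remains to note that $n/x_{\min}=\min(M,n/\log M)$. ∎

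## Appendix A. Some probabilistic tools

We use Bernstein's inequality in the following form (Boucheron et al., 2013, Theorem 2.10). Let $\xi,\xi_1,\dots,\xi_n$ be i.i.d. with $|\xi-\mathbb E\xi|\le B$, and let $z>0$. Then, with probability at least $1-2e^{-z}$,
$$\Big|\frac1n\sum_{i=1}^n\xi_i-\mathbb E\xi\Big|\le\sqrt{\frac{2z\operatorname{Var}\xi}n}+\frac{Bz}{3n}.$$

**Lemma 4.** *Let $x\ge\log M$ and $\varepsilon=2\sqrt{x/n}$. With probability at least $1-e^{-x}$, all $f,g$ in the dictionary satisfy*
$$\frac{\|f-g\|^2}4\ge2d(f,g)^2-\varepsilon^2,\qquad\big|R(f)-R(g)-R_n(f)+R_n(g)\big|\le32\varepsilon\,d(f,g)+23\varepsilon^2 .$$

*Proof.* We apply Bernstein's inequality with $z=4x=n\varepsilon^2$ to two variables for each pair. The total probability of failure is at most $2M^2e^{-4x}\le e^{-x}$. Write $V=\|f-g\|^2$ and $d=d(f,g)$.

The variable $(f(X)-g(X))^2$ lies in $[0,4]$ and has variance at most $4V$. Hence
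$$|16d^2-V|\le\varepsilon\sqrt{8V}+\tfrac43\varepsilon^2\le V/2+6\varepsilon^2 .$$
This gives the first inequality, and also $V\le32d^2+12\varepsilon^2$.

The variable $(Y-f(X))^2-(Y-g(X))^2$ lies in $[-4,4]$ and has variance at most $16V$. Its empirical mean therefore differs from its expectation by at most
$$\varepsilon\sqrt{32V}+\tfrac83\varepsilon^2\le32\varepsilon d+\big(\sqrt{384}+\tfrac83\big)\varepsilon^2\le32\varepsilon d+23\varepsilon^2 .\qquad∎$$

**Lemma 5.** *Let $x\in[\log M,n]$, and let $m_0,m_1:[0,1]\to[-1/2,1/2]$ satisfy $\|m_0-m_1\|_\infty\le\frac16\sqrt{x/n}$. If an event $A$ satisfies $\mathbb P_{m_0}(A)\ge M^{-1/2}$, then $\mathbb P_{m_1}(A)>e^{-x}$.*

*Proof.* The likelihood ratio $Z=d\mathbb P_{m_0}/d\mathbb P_{m_1}$ equals $\prod_{i=1}^n(1+W_i)$, where
$$W_i=\frac{Y_i\,(m_0-m_1)(X_i)}{1+Y_i\,m_1(X_i)} .$$
Under $\mathbb P_{m_1}$, the $W_i$ are independent and centered, and $W_i^2\le x/(9n)\le1$. So $\mathbb E_{m_1}(1+W_i)^3\le1+4x/(9n)$, and $\mathbb E_{m_1}Z^3\le e^{4x/9}$.

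Hölder's inequality gives $\mathbb P_{m_0}(A)\le\mathbb P_{m_1}(A)^{2/3}(\mathbb E_{m_1}Z^3)^{1/3}$. Therefore
$$\mathbb P_{m_1}(A)\ge M^{-3/4}e^{-2x/9}\ge e^{-35x/36}>e^{-x}.\qquad∎$$

## Appendix B. Some technical lemmas

*Proof of Lemma 1.* We have
$$e_3-q_i=\frac{(-z_i,\,|z_i|^2)}{1+|z_i|^2}.$$
This vector is orthogonal to $(z_i,1)$. For $i\ge1$ it is also orthogonal to $(z_{i-1},1)$, because $\langle z_i,z_{i-1}\rangle=(\cos\frac\pi N)^{2i}=|z_i|^2$. This proves the first claim.

Next, $L_i=|z_i|^2/(1+|z_i|^2)$ is nonincreasing in $i$, with $L_0=1/2$, and
$$L_0-L_N\le\frac{1-|z_N|^2}2=\frac{1-(1-\sin^2\frac\pi N)^N}2\le\frac{\pi^2}{2N}\le\frac5N .$$
Finally, the first coordinate of $q_0$ is $1/2$, and that of $q_N$ is nonpositive. ∎

*Proof of Lemma 2.* Say that a node $v=v_1\cdots v_k$ is *admissible* if:

- **(a′)** every leaf that is in memory just before the first leaf below $v$ arrives begins with $v_1\cdots v_{j-1}(v_j-1)$ for some $j\le k$;
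- **(c)** $S(v)$ contains at least $k$ leaves that are not below $v$.

The root is admissible. Since a discarded leaf never returns, (a′) implies (a). Let $v$ be an admissible node of maximal depth $k$. We show that $v$ satisfies (b).

Suppose that it does not. Then $S(v)$ contains two leaves that begin with different children of $v$. With (c), this gives $k+2\le s$, so the children of $v$ are nodes. Let $i$ be the smallest index such that $S(vi)$ contains a leaf below $vi'$ for some $i'<i$. This index exists because $S(vN_k)=S(v)$, and $i\ge1$.

The memory just before the first leaf below $vi$ arrives is $S(v(i-1))$. By the minimality of $i$, those of its leaves that are below $v$ begin with $v(i-1)$. Its other leaves are covered by (a′) for $v$. So $vi$ satisfies (a′).

The leaves of $S(v)$ that are not below $v$ arrived before all the leaves below $v$, so they also belong to $S(vi)$. There are at least $k$ of them, and $S(vi)$ contains in addition a leaf below some $vi'$ with $i'<i$. So $vi$ satisfies (c). This contradicts the maximality of $k$. ∎

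*Proof of Lemma 3.* In block $v$, the vector $\theta_w-\theta_{w'}$ equals $\sigma_k(q_0-q_{N_k})$. The first claim thus follows from Lemma 1.

Say that a node $u$ is *after* $v$ if all the leaves below $u$ follow all the leaves below $v$, and define *before* in the same way. Put
$$B=\sum_{j=1}^k\sigma_{j-1}^2L_{v_j}+\sum_{u\text{ after }v}\sigma_{|u|}^2,$$
where $L_{v_j}$ refers to the spiral of depth $j-1$. We bound $|\theta^*-\theta|^2$ from below, block by block.

- Consider an ancestor $u=v_1\cdots v_{j-1}$, with $j\le k$. By (a), a leaf of $S(v)$ begins with $uv_j$, or begins with $u(v_j-1)$, or precedes all the leaves below $u$. So the component of $\theta$ in block $u$ lies in $\operatorname{span}(q_{v_j-1},q_{v_j})$. By Lemma 1, this block contributes at least $\sigma_{j-1}^2L_{v_j}$.
- If $u$ is after $v$, the component of $\theta$ is zero, and the block contributes $\sigma_{|u|}^2$.
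- In block $v$, the component of $\theta$ is a multiple of a single $q_i$, by (b). This block contributes at least $\sigma_k^2L_i\ge\sigma_k^2L_{N_k}$.

Therefore $|\theta^*-\theta|^2\ge B+\sigma_k^2L_{N_k}$.

Now consider the vector of a leaf below $v$. The ancestors of $v$ and the nodes after $v$ contribute exactly $B$ to its squared distance from $\theta^*$. The nodes before $v$ contribute nothing. Each node $u$ strictly below $v$ contributes at most $\sigma_{|u|}^2$. Using (3), we obtain
$$|\theta^*-\theta_w|^2+|\theta^*-\theta_{w'}|^2\le2B+\sigma_k^2(L_0+L_{N_k})+2\sigma_k\sigma_{k+1}.$$
By Lemma 1 and (2), $\sigma_k^2(L_0-L_{N_k})\le5\sigma_k^2/N_k\le20\sigma_k\sigma_{k+1}$. The second claim follows. ∎
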